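# The Size of Branch-and-Cut Trees for Bipartite Crossing Minimization on Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

Buchheim, Wiegele, and Zheng solve bipartite crossing minimization as a quadratic linear ordering problem and observe that little branching occurs on random graphs. We determine how far inequalities on a limited number of vertices can carry this approach. We consider random bipartite graphs with $n$ vertices per layer and fixed density in $(0,1)$, and enumeration trees that branch on ordering variables and prune by bound.

If all valid inequalities on at most $k$ vertices are available, $4\le k\le n$, then with high probability the smallest tree proving optimality has $(n/k)^{n/2}n^{o(n)}$ leaves. For the linear relaxation of Buchheim et al., the minimum is $(n!)^{1/2+o(1)}$. For their semidefinite relaxation, $(n!)^{o(1)}$ leaves suffice. If branching on product variables is also allowed, linear relaxations with fixed $k$ still need $n^{\Omega(n)}$ leaves.

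*Key words:* quadratic linear ordering; crossing minimization; branch and cut; random graphs

## 1. Introduction

Bipartite crossing minimization asks for orders of the two layers of a bipartite graph that produce as few edge crossings as possible. The exact method of Jünger and Mutzel (1997) searches through the $n!$ orders of one layer. Buchheim et al. (2010) instead linearize the quadratic objective function and show that the feasible solutions span a face of a cut polytope. Any inequality for the maximum cut problem can then serve as a cutting plane. They implement a branch-and-cut algorithm with cycle inequalities and a semidefinite branch-and-bound algorithm. On random graphs, both solve nearly every instance they can solve in the root node, and the semidefinite algorithm is faster on dense graphs.

It is natural to ask whether this behavior persists, and whether better cutting planes would let the linear approach catch up. We show that on these random graphs it needs $(n!)^{1/2+o(1)}$ nodes under the best rule for branching on ordering variables. Adding every valid inequality on $n^\alpha$ vertices, $0<\alpha\le1$, lowers the exponent to exactly $(1-\alpha)/2$. The semidefinite constraint lowers it to zero.

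The lower bound comes from a volume argument: every large node of the tree contains a fractional solution far better than the optimum. The upper bounds rest on a structural result. At every scale, the near-optimal drawings form only $n^{o(n)}$ clusters.

Stronger relaxations for quadratic ordering problems have been proposed by Hungerländer and Rendl (2013) and Gaar et al. (2023), and evaluated experimentally. The extension complexity of the linear ordering polytope is $2^{\Omega(n)}$ (see Davis-Stober et al. 2018), but this says nothing about a particular objective function. Exponential lower bounds on enumeration trees are known for other problems (Chvátal 1980, Basu et al. 2022, Dey et al. 2023). For maximum cut, the strength of locally consistent distributions has been studied by Charikar et al. (2009) and O'Donnell and Schramm (2019). We know of no published superexponential lower bound, or $n^{o(n)}$ upper bound, for enumeration trees on the present instances. Ideas borrowed from other work are credited where they are used.

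We describe the model in §2 and prove the lower bounds in §3. We count near-optimal drawings in §4, and in §5 we use this count to construct small trees.

## 2. Relaxations and Instances

### 2.1. Enumeration Trees

Let the layers be $U$ and $V$, each of size $n$, and let $A=(a_{iu})$ be the biadjacency matrix. We also call the vertices of $U$ *rows*. An order of $U$ is encoded by the skew-symmetric matrix $X$ with $X_{ij}=1$ if $i$ precedes $j$. Likewise, $Y$ encodes an order of $V$. The entries of $X$ and $Y$ are the *ordering variables*, and a *drawing* is a pair $(X,Y)$. If the graph has $D$ pairs of disjoint edges, a drawing has $D/2-\Phi(X,Y)/4$ crossings, where

$$\Phi(X,Y)=\sum_{i,j\in U}\sum_{u,v\in V}a_{iu}a_{jv}X_{ij}Y_{uv}=\langle X,AYA^\top\rangle .$$

We therefore maximize $\Phi$ and denote the optimum by $\Phi^*$. Reversing one layer shows that the minimum is $-\Phi^*$.

A fractional solution is a linear functional $\tilde E$ on the polynomials of degree at most two in the ordering variables, taking the value 1 on the constant 1 and on the square of each variable. Let $F$ be a set of drawings. We call $\tilde E$ *$k$-local for $F$* if, for every set $S$ of at most $k$ vertices, some probability distribution on $F$ agrees with $\tilde E$ on all polynomials involving only vertices of $S$. Equivalently, $\tilde E$ satisfies every linearized inequality on at most $k$ vertices that is valid for $F$. The *$k$-local bound* of $F$ is the maximum of $\tilde E\Phi$ over these functionals.

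In this notation, both relaxations of Buchheim et al. contain the standard linearization inequalities, the branching decisions, and the equations

$$\tilde E\,[X_{ij}X_{il}+X_{ji}X_{jl}+X_{li}X_{lj}]=1 \tag{1}$$

for all triples in either layer. The *ILP bound* adds the cycle inequalities. The *SDP bound* adds the triangle inequalities and requires $\tilde E f^2\ge0$ for all affine $f$. Cycle inequalities are sums of triangle inequalities, each of which involves at most six vertices. Hence the 6-local bound is at least as strong as the ILP bound.

An enumeration tree starts from the set of all drawings and repeatedly splits a node into two. It *proves optimality* if the bound of every nonempty leaf is at most $\Phi^*$.

### 2.2. Random Graphs

Fix $p\in(0,1)$ and let the edges be present independently with probability $p$. *With high probability* will mean with probability $1-O(n^{-2})$. The graph has exactly $\lfloor pn^2\rfloor$ edges with probability $\Omega(1/n)$. Thus all our results also hold, with probability $1-O(1/n)$, in the model with a fixed number of edges used by Buchheim et al.

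Throughout, $n$ is large, constants may depend on $p$, and $c$ denotes a small positive constant. Put

$$\ell=\log n,\qquad \omega_k=\min\bigl\{k,\sqrt{k\log(en/k)}\bigr\},\qquad W=A-p\mathbf 1\mathbf 1^\top .$$

Let $W_i$ be row $i$ of $W$, written as a column vector. For skew-symmetric $X,Y$, with $h=WY\mathbf 1$ and $G=WYW^\top$, we have

$$(AYA^\top)_{ij}=p(h_i-h_j)+G_{ij},\qquad \Phi(X,Y)=2p\,(X\mathbf 1)^\top h+\langle X,G\rangle . \tag{2}$$

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013). If $\xi$ has independent centered entries in $[-1,1]$, then

$$\Pr\bigl(|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|>x\bigr)\le2\exp\bigl(-c\min\{x^2/\|M\|_F^2,\ x/\|M\|\}\bigr). \tag{3}$$

Set $K=\lceil\ell^4\rceil$ and $d=\lceil\ell^3\rceil$. Given an order $Y$, cut $V$ into $4K^4$ consecutive intervals of length $\lfloor n/(4K^4)\rfloor$, followed by singletons. Let $\mathcal V\subseteq\mathbb R^V$ be the space of vectors that are constant on each part, and let $P$ be the orthogonal projection onto $\mathcal V$. Then $\dim\mathcal V\le8K^4$. The matrix $Y-PYP$ consists of the entries of $Y$ inside the parts, so $\|Y-PYP\|_F\le n/K^2$.

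**LEMMA 1.** *With high probability, the following statements hold, and so do those obtained by exchanging the layers.*

(a) *For $1\le k\le n$, every submatrix of $W$ with at most $k$ rows and at most $k$ columns has norm $O(\omega_k)$. In particular, $\|W\|=O(\sqrt n)$ and $\Phi^*=O(n^{7/2})$.*

(b) *Choose at most $k$ vertices in each layer and divide them into linearly ordered parts of size at most $w$. Let $X',Y'$ record the orders within the parts and be zero elsewhere. Then $|\Phi(X',Y')|=O(\ell k^{3/2}w^2)$.*

(c) *For every order $Y$, each $Z\in\{Y,\,Y-PYP\}$, and every set $\mathcal M$ of disjoint pairs of rows,*
$$\sum_{\{i,j\}\in\mathcal M}|W_i^\top ZW_j|=O(\ell n\|Z\|_F).$$

(d) *For every order $Y$ and every $t\ge K^5$, one can delete at most $n/\ell$ rows so that the following holds. For every set $B$ of $t$ remaining rows, there is a subspace $E_B\subseteq\mathcal V$ of codimension at most $d$ in which every vector $y$ can be written as*
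$$y=\frac1t\sum_{i\in B}z_iPW_i,\qquad\text{with }\sum_{i\in B}z_i=0\text{ and }\|z\|^2=O(t\|y\|^2).$$

**PROOF.** In (a), the bound $k$ is trivial. For the other bound, apply Hoeffding's inequality to $x^\top Wy$, where $x,y$ range over $1/4$-nets, of size $9^k$, of the unit spheres on the chosen rows and columns. There are at most $(en/k)^{2k}$ choices of $k$ rows and $k$ columns. With a large enough constant, the failure probability for each $k$ is $O((en/k)^{-3k})=O(n^{-3})$. The bound on $\Phi^*$ follows from (2).

In (b), there are $n^{O(k)}$ choices. The linear term in (2) has a coefficient vector of norm at most $2kw^2$. The quadratic term has matrix $X'\otimes Y'$, with zero diagonal, Frobenius norm at most $kw$, and norm at most $w^2$. Hoeffding's inequality, (3), and a union bound give the claim.

For (c), inequality (3) implies $\mathbb E\exp(c|W_i^\top ZW_j|/\|Z\|_F)\le2$. The summands are independent, and there are $n^{O(n)}$ choices of $Z$ and $\mathcal M$. Now apply Markov's inequality to the exponential of the sum.

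For (d), let $\sigma^2=p(1-p)$, and let $W_B$ be the submatrix with rows $B$. Call $B$ *degenerate* if $\|W_By\|\le\frac12\sigma\sqrt t\,\|y\|$ on some $d$-dimensional subspace of $\mathcal V$. If $B$ is not degenerate, the singular value decomposition gives a linear map $y\mapsto z$, with the required norm, on a subspace of codimension less than $d$. The condition $\sum z_i=0$ costs at most one more dimension.

The $n\times d$ matrices with orthonormal columns in $\mathcal V$ have a net of size $\exp(O(dK^4\ell))$ at Frobenius distance $\sigma/(4\sqrt n)$. Since $\|W_B\|\le\sqrt{tn}$, a degenerate set satisfies $\|W_BN\|_F\le\frac34\sigma\sqrt{td}$ for some $N$ in this net. For fixed $N$, the quantity $\|W_BN\|_F^2$ is the quadratic form of a projection of rank $td$ and has mean $\sigma^2td$. By (3) and $t\ge K^5$, the set $B$ is therefore degenerate with probability at most $e^{-ctd}$.

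There are $n^{O(n)}$ choices of $Y$, $t$, and a family of disjoint $t$-sets. If the family covers at least $n/\ell$ rows, all its members are degenerate with probability at most $e^{-cn\ell^2}$. Thus it suffices to delete a maximal family of disjoint degenerate sets. □

From now on, we assume (a)–(d). The pairs inside disjoint sets of size at most $w$ decompose into at most $w$ matchings. So (c) implies that, for every partition of $U$ into such sets,

$$\sum_{i,j\text{ in the same part}}|(WYW^\top)_{ij}|=O(\ell n^2w). \tag{4}$$

By convexity, (4) also holds when $Y$ is an average of orders.

## 3. Polyhedral Results

Fix an ordered partition of each layer into *blocks*. The drawings that respect these partitions form a *cell*. On a cell we write $X=X_0+X'$ and $Y=Y_0+Y'$, where $X',Y'$ contain the entries inside the blocks. The constant matrices $X_0,Y_0$ are the averages of $X,Y$ over the cell.

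**LEMMA 2.** *Let $4\le k\le n$. Suppose that $F$ contains a cell with families $\mathcal B$ and $\mathcal C$ of blocks in $U$ and $V$, respectively, such that $|B||C|\ge n^{5/4}$ for all $B\in\mathcal B$ and $C\in\mathcal C$. Then the $k$-local bound of $F$ is at least*
$$-\Phi^*+\frac c{\omega_k}\sum_{B\in\mathcal B}|B|^2\sum_{C\in\mathcal C}|C|^2 .$$

**PROOF.** Define a symmetric matrix $\Gamma$ on $U\cup V$ by $\Gamma_{iu}=\Gamma_{ui}=\gamma W_{iu}$ for $i\in\bigcup\mathcal B$ and $u\in\bigcup\mathcal C$, with all other entries zero. By Lemma 1(a), we can choose $\gamma=\Theta(1/\omega_k)$ so that $\|\Gamma_S\|\le1/2$ for every principal submatrix with $|S|\le k$.

We use the device of Krivine (1979). The operator norm is submultiplicative under entrywise products, so the entrywise sine of $\frac\pi2\Gamma_S$ has norm at most $\sinh(\pi/4)<1$. Adding the identity gives a covariance matrix. The signs $\xi_v$, $v\in S$, of a centered Gaussian vector with this covariance satisfy $\mathbb E\xi_v=0$ and $\mathbb E\xi_u\xi_v=\Gamma_{uv}$ for $u\ne v$.

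In each block, sort the vertices of $S$ by decreasing sign, break ties by an independent uniform order $R$, and append the other vertices. This is a distribution on $F$. For $i,j\in S$ in a common block,
$$X_{ij}=\tfrac12(\xi_i-\xi_j)+\tfrac12(1+\xi_i\xi_j)R_{ij}.$$
These variables have mean zero. Within a layer, products on disjoint pairs have mean zero, and $\mathbb EX_{ij}X_{il}=1/3$. Across the layers,
$$\mathbb EX_{ij}Y_{uv}=\tfrac14(\Gamma_{iu}-\Gamma_{iv}-\Gamma_{ju}+\Gamma_{jv}).$$
None of these values depends on $S$, so they define a $k$-local functional $\tilde E$.

For the submatrix $M=A_{B\times C}$, the contribution of $B\in\mathcal B$ and $C\in\mathcal C$ to $\tilde E\Phi(X',Y')$ is
$$\frac\gamma4\sum_{i,j\in B}\sum_{u,v\in C}a_{iu}a_{jv}(a_{iu}-a_{iv}-a_{ju}+a_{jv})=\frac\gamma2\Bigl((\mathbf 1^\top M\mathbf 1)^2-\mathbf 1^\top MM^\top M\mathbf 1\Bigr).$$
Put $N=\sqrt{|B||C|}$. As $\|W\|=o(N)$, we have $\mathbf 1^\top M\mathbf 1\ge(p-o(1))N^2$ and $\|M\|\le(p+o(1))N$. The contribution is thus at least $\frac\gamma2(p^2-p^3-o(1))N^4$. Other pairs of blocks contribute zero. Finally, $\tilde E\Phi=\Phi(X_0,Y_0)+\tilde E\Phi(X',Y')$ and $\Phi(X_0,Y_0)\ge-\Phi^*$. □

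A point of $(0,1)^{U\cup V}$ with distinct coordinates defines a drawing by sorting each layer. A *box* is a product of nonempty open subsets of $(0,1)$, one for each vertex. A box *lies in* $F$ if all drawings defined by its points belong to $F$.

**LEMMA 3.** *There is a constant $c_0>0$ with the following property. Let $4\le k\le n$ and $\kappa=c_0\sqrt n/\omega_k$. If a box of volume at least $\kappa^{-n}$ lies in $F$, then the $k$-local bound of $F$ exceeds $\Phi^*+n^{7/2}$.*

**PROOF.** Let the factors belonging to $U$ have measures $z_1\ge\dots\ge z_n$, with product $\kappa_U^{-n}$. Since $\prod_r r^2z_r\ge(n^2/(e^2\kappa_U))^n$, some $r$ satisfies $r^2z_r\ge n^2/(e^2\kappa_U)$.

A set of $L=\lceil1/z_r\rceil\le2/z_r$ random points meets each of the $r$ largest factors with probability more than $1/2$. Fix $L$ points that meet at least $r/2$ factors, and assign each corresponding vertex to one point in its factor. The resulting groups of size at least $r/(4L)$ contain at least $r/4$ vertices in total. Their family $\mathcal B$ satisfies
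$$|B|\ge\frac{rz_r}8\ge\frac n{8e^2\kappa_U}\quad(B\in\mathcal B),\qquad\sum_{B\in\mathcal B}|B|^2\ge\frac{n^2}{32e^2\kappa_U}.$$
The factors are open, so each group can be arranged in any order near its point. Place all other vertices at further distinct points of their factors.

Doing the same in $V$ gives a cell contained in $F$. As $\kappa_U\kappa_V\le\kappa=O(\sqrt n)$, Lemma 2 applies and gives a bound of at least $-\Phi^*+c\,n^{7/2}/c_0$. Since $\Phi^*=O(n^{7/2})$, a small $c_0$ suffices. □

**THEOREM 1.** *With high probability, the following holds for all $4\le k\le n$. Every tree that branches on ordering variables and proves optimality with the $k$-local bound has at least $(c\sqrt n/\omega_k)^n$ leaves. This remains true if the leaves may have bounds up to $\Phi^*+n^{7/2}$.*

**PROOF.** A nonempty leaf is described by a partial order on $U\cup V$. Its *order polytope* consists of the points of $[0,1]^{U\cup V}$ that respect this partial order. The volumes of these polytopes sum to one. We find a large box in each of them, following Kahn and Kim (1995) and Cardinal et al. (2010).

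The *chain polytope* consists of the vectors $y\ge0$ whose sum over every chain is at most one. It has the same volume as the order polytope (Stanley 1986). Let $z$ maximize $\prod z_v$ over it. First-order optimality gives $\sum y_v/z_v\le2n$ on the chain polytope, so its volume is at most $e^{2n}\prod z_v$.

Let $s_v$ be the largest $z$-weight of a chain ending in $v$. The box $\prod_v(s_v-z_v,s_v)$ lies in the leaf, so $\prod z_v<\kappa^{-n}$ by Lemma 3. Hence there are at least $(\kappa/e^2)^n$ leaves. □

A solver may also branch on a product variable, or on the equality of two ordering variables. Both are *$q$-vertex tests* with $q=4$, by which we mean Boolean functions of the relative order of $q$ vertices. The next argument is in the spirit of the asymmetric games of Beyersdorff et al. (2010).

**LEMMA 4.** *For every $q\ge2$ there is a $\delta>0$ with the following property. If a $q$-vertex test is not constant on a box $\Omega$, then there are boxes $\Omega_0,\Omega_1\subseteq\Omega$, on which it equals 0 and 1, such that $\operatorname{vol}(\Omega_0)^\delta+\operatorname{vol}(\Omega_1)^\delta\ge\operatorname{vol}(\Omega)^\delta$.*

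**PROOF.** Normalize each factor to have measure one. Fix $\eta\in(0,1)$ and an order $\theta_1<\dots<\theta_q$ of the tested coordinates. Starting from $x_0=0$, choose $x_a$ so that $(x_{a-1},x_a)$ has measure $\eta$ in factor $a$. If all $q$ choices succeed, we obtain a box of volume $\eta^q$ on which this order holds. If the process first fails at $b$, put $x_b=1$ and delete $[x_{a-1},x_a]$ from factor $a$ for each $a\le b$. This removes volume at most $q\eta$ and makes the order impossible.

Let $\mu_b>0$ be the supremum of the volumes of subboxes on which the test equals $b$, and assume $\mu_1\le\mu_0$. Put $L=q\cdot q!$. Choose $\delta\le1/(2q)$ with $L^{-2q\delta}>1/2$. It suffices to show $\mu_0^\delta+\mu_1^\delta>1$, which is immediate if $\mu_1\ge L^{-2q}$.

Otherwise, apply the process to all orders with test value 1. It fails for each of them whenever $\eta>\mu_1^{1/q}$. Hence
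$$\mu_0^\delta\ge\mu_0\ge1-L\mu_1^{1/q}>1-\mu_1^{1/(2q)}\ge1-\mu_1^\delta.\qquad\square$$

**THEOREM 2.** *For every fixed $q\ge2$ there is a $\delta>0$ such that, with high probability, the following holds for all $4\le k\le n$. Every tree that branches on $q$-vertex tests and proves optimality with the $k$-local bound has at least $(c\sqrt n/\omega_k)^{\delta n}$ leaves.*

**PROOF.** Pass the unit box down the tree, splitting it by Lemma 4 whenever a test is not constant on it. Each leaf receives at most one box, and the $\delta$th powers of the volumes sum to at least one. By Lemma 3, each volume is less than $\kappa^{-n}$. □

## 4. Near-Optimal Drawings

In what follows, $w$ and $w'$ are powers of two. A *$w$-cell* is a cell whose blocks occupy the positions $\{1,\dots,w\},\{w+1,\dots,2w\},\dots$ in each layer; the last block may be shorter. For $w\le w'$, a $w'$-cell contains at most $(w'/w)^{2n}$ $w$-cells. Put
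$$\Delta(w)=n^2w+n^{3/2}w^2 .$$
A drawing is *$w$-good* if its value is at least $\Phi^*-\Delta(w)$. Let $M(w)$ be the number of $w$-cells that contain a $w$-good drawing. We bound $M(w)$ by different arguments above and below $w=\sqrt n$.

### 4.1. Wide Blocks

**LEMMA 5.** *Let $w\le n/\ell$, let $(X,Y)$ be $w$-good, and put $h=WY\mathbf 1$. For the blocks $B\subseteq U$ of its $w$-cell, there are numbers $\mu_B$ with $|\mu_B|\le\ell n^{3/2}$ such that all but $O(n/\ell)$ rows $i$ satisfy*
$$|h_i-\mu_B|\le\ell^2(n+w\sqrt n),$$
*where $B$ is the block of $i$.*

**PROOF.** Let $B_1,B_2,\dots$ be the blocks of full size. Sort each of $B_1\cup B_2,\ B_3\cup B_4,\dots$ by decreasing $h$. The first term of $\Phi$ in (2) increases by $4p|h_i-h_j|$ for each reversed pair, while the second changes by $O(\ell n^2w)$, by (4). The total increase is at most $\Delta(w)$. The same holds for $B_2\cup B_3,\ B_4\cup B_5,\dots$, so
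$$\sum_b\sum_{i\in B_b,\,j\in B_{b+1}}(h_j-h_i)^+=O(\ell\Delta(w)).$$

Let $\bar h$ be $h$ truncated to $[-\ell n^{3/2},\ell n^{3/2}]$. Since $\|h\|=O(n^2)$, only $O(n/\ell^2)$ entries change. The last estimate remains true for $\bar h$. The corresponding sum of the differences $\bar h_i-\bar h_j$ telescopes to at most $2\ell n^{3/2}w^2$. Therefore the sum of the $|\bar h_i-\bar h_j|$ is $O(\ell\Delta(w))$.

Let $\mu_{B_b}$ be the value $\bar h_j$, $j\in B_{b+1}$, that minimizes $\sum_{i\in B_b}|\bar h_i-\bar h_j|$. Disregard the at most $2w$ rows whose block receives no value in this way. The other deviations $|\bar h_i-\mu_B|$ sum to $O(\ell\Delta(w)/w)=O(\ell n(n+w\sqrt n))$. Markov's inequality completes the proof. □

The next proof is a first-moment count of approximate local optima, as used for spin glasses by Tanaka and Edwards (1980).

**LEMMA 6.** *With high probability, $M(w)\le\ell^{O(n)}$ for all $w\ge\sqrt n$.*

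**PROOF.** There are at most $\lceil n/w\rceil^{2n}$ cells, so we may assume $w\le n/\ell$. Suppose a cell contains a $w$-good drawing $(X,Y)$. Then $\|W(Y-Y_0)\mathbf 1\|=O(nw)$. By Lemma 5, all but $O(n/\ell)$ entries of $WY_0\mathbf 1$ lie within $4\ell^2w\sqrt n$ of an integer that depends only on the block and has absolute value at most $n^2$. The same holds for $W^\top X_0\mathbf 1$. There are $2^{O(n)}$ choices of these integers and of the exceptional vertices.

Fix a cell and such a choice. We bound the unconditional probability of this event. Reserve the first $\lceil n/(\ell w)\rceil$ blocks of each layer. They contain between $n/\ell$ and $2n/\ell$ vertices per layer, and on these vertices $X_0\mathbf 1$ and $Y_0\mathbf 1$ are at least $n/2$. Condition on all entries of $W$ except those joining a reserved to an unreserved vertex. The entries of $WY_0\mathbf 1$ and $W^\top X_0\mathbf 1$ at unreserved vertices are now independent.

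By the Kolmogorov–Rogozin inequality (Rogozin 1961), a sum of $N$ independent Bernoulli($p$) variables with coefficients at least $n/2$ falls in a given interval of length $x\ge n$ with probability $O(x/(n\sqrt N))$. So each of the $2n-O(n/\ell)$ unreserved, nonexceptional vertices contributes a factor $O(\ell^{5/2}w/n)$. The expected number of cells for which the event occurs, for some choice, is at most
$$(2n/w)^{2n}\,\ell^{O(n)}\,(w/n)^{2n-O(n/\ell)}\le\ell^{O(n)} .$$
Apply Markov's inequality and a union bound over $w$. □

### 4.2. Narrow Blocks

Below the width $\sqrt n$, the vector $h$ no longer determines the order, and we must use the quadratic term in (2). We show that, within one of few classes, two orders that differ in a complicated way can be combined into a much better order.

**LEMMA 7.** *Let $w\le w'\le2\sqrt n$, $w'\le w^2$, and $(w')^2\le4w\sqrt n$. In every $w'$-cell, the $w$-good drawings lie in at most $\ell^{O(n)}$ $w$-cells.*

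**PROOF.** By symmetry, it suffices to count the partitions of $U$.

*Step 1: Fixing one layer.* Fix a $w$-good drawing $(\hat X,\hat Y)$ in the $w'$-cell, and put $C=A\hat YA^\top$. Define $h,G,P$ with respect to $\hat Y$. Let $(X,Y)$ be any $w$-good drawing in the cell, and let $\tilde X$ be any order of $U$ allowed by the cell. By Lemma 1(b),
$$\langle\tilde X-X,C\rangle=\Phi(\tilde X-X,Y)+\Phi(\tilde X'-X',\hat Y'-Y')\le\Delta(w)+O(\ell n^{3/2}(w')^2)=O(\ell n^2w).\tag{5}$$
We call the orders $X$ arising in this way *candidates*, and we describe them by their position vectors $\pi$.

*Step 2: Classes of candidates.* Put $t=K^5w$. Declare the following rows *bad*:

- the exceptions of Lemma 5 for $(\hat X,\hat Y)$ and $w'$;
- the rows deleted in Lemma 1(d) for $\hat Y$ and $t$;
- for each $Z\in\{\hat Y,\hat Y-P\hat YP\}$, the rows in a maximal matching of pairs with $|W_i^\top ZW_j|>\ell^2\|Z\|_F$.

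By Lemma 1(c), there are $O(n/\ell)$ bad rows. The remaining rows are *regular*. Any two regular rows satisfy
$$|G_{ij}|\le\ell^2n,\qquad|W_i^\top(\hat Y-P\hat YP)W_j|\le\ell^2n/K^2, \tag{6}$$
and, by (2), $|C_{ij}|\le7\ell^2n$ if they share a block.

For a regular row $i$ and positions $a,b$ in a common block, put
$$H_\pi(i,a,b)=\sum_{j\text{ regular}}G_{ij}\bigl(\operatorname{sgn}(\pi_j-a)-\operatorname{sgn}(\pi_j-b)\bigr),$$
where $\operatorname{sgn}0=0$. This sum has at most $w'$ nonzero terms. We estimate it by sampling, as is common for dense arrangement problems (Arora et al. 2002). Keep each regular row with probability $1/\ell$, and multiply the sampled sum by $\ell$. By Hoeffding's inequality, the error exceeds $\ell^4n\sqrt{w'}$ with probability at most $2e^{-\ell^2/2}$.

Each candidate therefore has a sample of at most $2n/\ell$ rows that achieves this accuracy for all $(i,a,b)$. Classify the candidates by their sample and by the positions of the sampled and bad rows. There are $2^nn^{O(n/\ell)}=2^{O(n)}$ classes. Fix a candidate $\pi$, and let $\rho$ be any candidate in its class. It remains to count the possible partitions of $\rho$ into blocks of width $w$.

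*Step 3: Combining two candidates.* For $z\in\{\pm1\}^U$, give row $i$ the key $\pi_i$ if $z_i=1$ and $\rho_i$ otherwise. Sort by the keys and break ties at random. The resulting order $\tilde X$ is allowed by the $w'$-cell. The expectation of $\langle\tilde X,C\rangle$ is a multilinear polynomial in $z$ whose quadratic part is
$$Q(z)=\sum_{i,j}C_{ij}\tau_{ij}z_iz_j,$$
where
$$\tau_{ij}=\tfrac14\bigl[\operatorname{sgn}(\pi_j-\pi_i)-\operatorname{sgn}(\pi_j-\rho_i)-\operatorname{sgn}(\rho_j-\pi_i)+\operatorname{sgn}(\rho_j-\rho_i)\bigr].$$
Averaging over $z$ and $-z$ removes the linear part. As $z=\pm\mathbf 1$ yields $\pi$ and $\rho$, inequality (5) gives $Q(z)\le Q(\mathbf 1)+O(\ell n^2w)$.

The matrix $\tau$ is skew-symmetric and vanishes on bad rows. Its row sums are zero because $\pi$ and $\rho$ are permutations. Hence the terms $p(h_i-h_j)$ cancel in $Q(\mathbf 1)$, and
$$Q(\mathbf 1)=\tfrac14\sum_{i\text{ regular}}\bigl(H_\pi(i,\pi_i,\rho_i)-H_\rho(i,\pi_i,\rho_i)\bigr)\le\ell^4n^2\sqrt{w'} .$$
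Using $w'\le w^2$ and multilinearity, we conclude that
$$Q(z)\le O(\ell^4n^2w)\quad\text{for all }z\in[-1,1]^U. \tag{7}$$

*Step 4: Interlaced sets.* Put $m=K^4t=K^9w$. Call two $m$-sets $S,T$ of rows *interlaced* if, elementwise,
$$\pi(T)<\pi(S)<\rho(T)<\rho(S),$$
or if all these inequalities are reversed. Such rows are regular and lie in one block, and $\tau$ is constant on $S\times T$, with value $\varepsilon/2$ for some $\varepsilon\in\{\pm1\}$. We claim that some $z\in[-1,1]^U$ supported on $S\cup T$ satisfies
$$Q(z)\ge c\,m^2n/K^4. \tag{8}$$

Cut $S$ into $K^2$ equal slabs according to $\pi$, and each slab into $K^2$ groups of size $t$ according to $\rho$. Do the same for $T$. Within $S$, and within $T$,
$$\tau_{ij}=\tfrac14\bigl[\operatorname{sgn}(\pi_j-\pi_i)+\operatorname{sgn}(\rho_j-\rho_i)\bigr].$$
Call a pair of groups, both in $S$ or both in $T$, *exceptional* if they lie in the same slab or their $\rho$-ranges overlap. Two slabs have fewer than $2K^2$ overlapping pairs, so a fraction $O(K^{-2})$ of all pairs is exceptional. On every other pair, $\tau$ is constant.

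Combine the $4K^4$ intervals that define $\mathcal V$ into $4K$ consecutive intervals of a common length $s\ge n/(5K)$, and divide these into $K$ consecutive quadruples. Let $e_r$ and $f_r$ be the unit vectors supported on the $r$th quadruple with patterns $(1,0,-1,0)$ and $(0,1,0,-1)$. These $2K$ vectors are orthonormal, and $e_r^\top\hat Yf_r=s$. They have sum zero, so the form $\hat Y$ vanishes between different quadruples. On their span $\mathcal H$, this form thus has norm $s$.

For a group $B$, let $\Pi_B$ be the orthogonal projection onto $E_B\cap\mathcal H$. Then
$$\sum_{r=1}^K\bigl(\|e_r-\Pi_Be_r\|^2+\|f_r-\Pi_Bf_r\|^2\bigr)\le d.$$
Choose $r$ for which the summand has average at most $d/K$ over the groups. Put $y_B=\Pi_Be_r$ for $B\subseteq S$ and $y_B=\varepsilon\Pi_Bf_r$ for $B\subseteq T$. Define $z$ on each group by applying Lemma 1(d) to $y_B$. Then $\sum_{i\in B}|z_i|=O(t)$ and $\|z\|^2=O(m)$.

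Since $z$ sums to zero on each group, (2) and (6) give
$$\sum_{i\in B,\,j\in B'}C_{ij}z_iz_j=t^2\,y_B^\top\hat Yy_{B'}+O(t^2\ell^2n/K^2).$$
We use this for the nonexceptional pairs. Without the projections $\Pi_B$, the main terms within $S$ and within $T$ would vanish by skew-symmetry, and those between $S$ and $T$ would contribute $m^2s$ to $Q(z)$. The projections change this total by $O(m^2s\sqrt{d/K})$. The error terms and the exceptional pairs contribute $O(m^2\ell^2n/K^2)$. Both corrections are $o(m^2s)$, so $Q(z)\ge m^2s/2$.

The symmetric matrix $(C_{ij}\tau_{ij})$ on $S\cup T$ therefore has an eigenvalue $\lambda\ge c\,mn/K$. Its entries are $O(\ell^2n)$, so a corresponding unit eigenvector has entries $O(\sqrt m\,\ell^2n/\lambda)=O(\ell^2K/\sqrt m)$. Scaling this eigenvector to the boundary of $[-1,1]^{S\cup T}$ proves (8).

Now take a maximal family of disjoint interlaced pairs. Multiply their vectors from (8) by independent random signs and add them. Terms between different pairs vanish in expectation. If the family covered $n/\ell$ rows or more, some $z\in[-1,1]^U$ would have $Q(z)\ge c\,n^2wK^5/\ell$, contradicting (7). So the family covers fewer than $n/\ell$ rows.

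*Step 5: Counting.* We describe the partition of $\rho$ by a short code. First record the covered rows and their positions in $\rho$, as well as the set of rows with $\pi_i=\rho_i$. There are $2^{O(n)}$ possibilities.

For each other row $i$, let $J_i$ be the smallest dyadic interval $\{a2^b+1,\dots,(a+1)2^b\}$ containing $\pi_i$ and $\rho_i$. These two positions lie in different halves of $J_i$. The *type* of $i$ specifies $|J_i|$ and whether $\pi_i$ is in the left half. There are $O(\ell)$ types. Rows with the same interval and type form a *bundle*. Record the type of each such row and, for each position, the type of the row that $\rho$ places there. There are $\ell^{O(n)}$ possibilities. This information determines each bundle and the set of its $\rho$-positions.

Within a bundle, let $\alpha_i$ and $\beta_i$ be the ranks of $\pi_i$ and $\rho_i$, counted outward from the midpoint of the interval. For every $x$, the sets $\{i:\alpha_i\le x<\beta_i\}$ and $\{j:\beta_j\le x<\alpha_j\}$ have the same size. This size is less than $m$, since otherwise they would contain a further interlaced pair. Summing over $x$ and over the bundles gives $\sum_i|\alpha_i-\beta_i|\le2mn$. The integers $\lceil\beta_i/w\rceil-\lceil\alpha_i/w\rceil$ thus have total absolute value $O(K^9n)$. Record them, again with $\ell^{O(n)}$ possibilities.

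Each row is now confined to a *window*, namely the at most $w$ positions of its bundle with a given value of $\lceil\beta/w\rceil$. Let $b_i$ be the number of width-$w$ blocks that meet the window of $i$. Windows of the same type span disjoint intervals. So each of the at most $n/w$ block boundaries cuts $O(\ell)$ windows, and $\sum b_i=O(\ell n)$. By the inequality of arithmetic and geometric means, the blocks of all rows can be chosen in $\prod b_i\le\ell^{O(n)}$ ways. □

**THEOREM 3.** *With high probability, $M(w)\le\exp(O(n(\log\log n)^2))$ for all $w$.*

**PROOF.** Let $\sqrt n\le2^b<2\sqrt n$. Lemma 6 covers $w\ge2^b$. For $1\le a<b$, put $a'=\min\{2a,\lceil(a+b)/2\rceil\}$. Lemma 7 gives $M(2^a)\le\ell^{O(n)}M(2^{a'})$. Iterating $a\mapsto a'$ reaches $b$ in $O(\log\log n)$ steps. Finally, $M(1)\le4^nM(2)$. □

## 5. Solution Methods

We now build a tree that repeatedly halves the block width. Two things are needed: a cell must not be split among too many nodes, and the bound on a cell must be close to the value of its best drawing.

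### 5.1. Branching

Running a linear-time median algorithm afresh at each width could lose a factor $2^{O(n)}$ each time, which is too much. We avoid this by maintaining short sorted lists, as in the multiple selection algorithm of Kaligosi et al. (2005).

**LEMMA 8.** *There is a rule for branching on ordering variables, independent of the graph, that proceeds in stages $w=2^{\lceil\log_2n\rceil},\dots,2,1$ and has the following properties. Every node at the end of stage $w$ is contained in a $w$-cell, and every $w$-cell contains at most $\ell^{O(n)}$ such nodes.*

**PROOF.** Let $g=\lceil\ell^3\rceil$. We keep every block partitioned into sorted *lists* of length at most $g$, starting with singletons. In stage $w$, we first split each block after its $w$th element and cut its lists accordingly. Then, following a fixed rule, we merge two lists of a block as long as two of them have total length at most $g$. Comparisons whose outcome is already implied are skipped.

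A block with one list is split without comparisons. A block $B$ with $r\ge2$ lists has $r<2|B|/g$, and its $w$th element can be located with $O(r\ell^2)$ comparisons (cf. Frederickson and Johnson 1982). To do so, keep a segment of contenders in each list. Sort the middle elements of the segments, take their median weighted by segment length, and locate it in every list by binary search. This either finds the desired element or eliminates a quarter of the contenders. Over all stages, splitting thus uses $O(n)$ comparisons on any path.

The *state* at the end of a stage consists of the cell and the sorted lists. It implies the cells and the list orders of all earlier stages. By induction, all drawings in the cell that respect the lists lead to this same state. They form a fraction at least $g^{-2n}$ of the cell, so a cell has at most $g^{2n}$ states. A node is determined by its state and the outcomes of the $O(n)$ splitting comparisons. □

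### 5.2. Bounding

**LEMMA 9.** *Let $w<2n$, and let a nonempty node obtained by branching on ordering variables be contained in a $w$-cell. Its bound exceeds the largest value of a drawing in the cell by at most*

- *$O(\ell n^2w^2)$ for the ILP bound;*
- *$O(\ell n^2w+\ell n^2w^2/\sqrt k)$ for the $k$-local bound, $4\le k\le n$;*
- *$O(\ell\Delta(w))$ for the SDP bound.*

**PROOF.** In each relaxation, a fixed variable can be replaced by its value in any product. By (1), fixing $X_{ij}=X_{jl}=1$ then forces $\tilde EX_{il}=1$. Thus all entries of $X_0$ and $Y_0$ are fixed, and
$$\tilde E\Phi=\Phi(X_0,Y_0)+\Phi(\tilde EX',Y_0)+\Phi(X_0,\tilde EY')+\tilde E\Phi(X',Y').$$

Let $X^+$ record the orders within the blocks obtained by sorting by decreasing $WY_0\mathbf 1$. This maximizes the first term of $\Phi(\cdot,Y_0)$ in (2) over all skew-symmetric matrices supported on the blocks with entries in $[-1,1]$. By (4),
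$$\Phi(\tilde EX',Y_0)\le\Phi(X^+,Y_0)+O(\ell n^2w).$$
Define $Y^+$ symmetrically. Lemma 1(b) gives $|\Phi(X^+,Y^+)|=O(\ell n^{3/2}w^2)$. Hence
$$\tilde E\Phi\le\Phi(X_0+X^+,Y_0+Y^+)+O(\ell\Delta(w))+\tilde E\Phi(X',Y').$$
It remains to bound the last term. For the ILP bound, it is a sum of at most $n^2w^2$ terms, each at most one.

For the $k$-local bound, let $s=\lfloor k/2\rfloor$, and pad the last block of each layer to size $w$ with dummy elements. We sample independently in the two layers. If $w\ge s$, choose a random block and a random $s$-subset of it. If $w<s$, choose $\lfloor s/w\rfloor$ whole blocks at random. Every pair within a block is selected with the same probability $\eta$, which is $\Omega(s^2/(nw))$ in the first case and $\Omega(s/n)$ in the second. On the selected vertices, $\tilde E$ is a true expectation. By Lemma 1(b),
$$\eta^2\,\tilde E\Phi(X',Y')\le O\bigl(\ell s^{3/2}\min\{s,w\}^2\bigr).$$
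In both cases, $\tilde E\Phi(X',Y')\le O(\ell n^2w^2/\sqrt k)$.

For the SDP bound, $\tilde E$ gives the first two moments of some real random vector. For real skew-symmetric matrices supported on the blocks, (2) yields
$$|\Phi(X',Y')|\le(2w\|W\|+\|W\|^2)\,\|X'\|_F\|Y'\|_F .$$
Both squared Frobenius norms have expectation at most $nw$. By the Cauchy–Schwarz inequality, $\tilde E\Phi(X',Y')\le O(\Delta(w))$. □

**THEOREM 4.** *Fix $p\in(0,1)$. With high probability, the minimum number of leaves of a tree that branches on ordering variables and proves optimality is*

(a) *$(n/k)^{n/2}\exp(\pm O(n(\log\log n)^2))$ for the $k$-local bound, for all $4\le k\le n$;*

(b) *between $(cn)^{n/2}$ and $n^{n/2}\exp(O(n(\log\log n)^2))$ for the ILP bound;*

(c) *at most $\exp(O(n(\log\log n)^2))$ for the SDP bound.*

**PROOF.** The lower bounds follow from Theorem 1, with $k=6$ for (b).

For the upper bounds, use the rule of Lemma 8, and at the end of each stage discard the nodes with bound less than $\Phi^*$. After the last stage, every node is a single drawing, so the tree proves optimality.

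Put $\theta=(n/k)^{1/4}$ in case (a), $\theta=n^{1/4}$ in case (b), and $\theta=1$ in case (c). The error in Lemma 9 is at most $\Delta(w')$ for some $w'$ with $w\le w'=O(\ell\theta w)$. A node that survives stage $w$ therefore lies in a $w'$-cell containing a $w'$-good drawing. By Lemma 8, the number of nodes at the end of the next stage is at most
$$M(w')\,(2w'/w)^{2n}\,\ell^{O(n)}\le M(w')\,\theta^{2n}\,\ell^{O(n)} .$$
Apply Theorem 3 and sum over the $O(\ell)$ stages. □

The upper bounds do not require advance knowledge of $\Phi^*$, because a best-bound search that advances one stage at a time expands only nodes with bound at least $\Phi^*$. All estimates are asymptotic and make no prediction for the sizes $n\le24$ tested by Buchheim et al. We have not determined the best exponent in Theorem 2, nor whether the bound in Theorem 4(c) is tight.

To summarize, when branching on ordering variables, the branch-and-cut algorithm needs $(n!)^{1/2+o(1)}$ nodes on dense random graphs. No family of cutting planes on $n^{o(1)}$ vertices improves this exponent. Matching the exponent of the semidefinite algorithm requires inequalities on $n^{1-o(1)}$ vertices.

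## References

Arora, S., A. Frieze, H. Kaplan. 2002. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Programming* **92** 1–36.

Basu, A., M. Conforti, M. Di Summa, H. Jiang. 2022. Complexity of branch-and-bound and cutting planes in mixed-integer optimization II. *Combinatorica* **42** 971–996.

Beyersdorff, O., N. Galesi, M. Lauria. 2010. A lower bound for the pigeonhole principle in tree-like resolution by asymmetric prover–delayer games. *Inform. Processing Lett.* **110** 1074–1077.

Buchheim, C., A. Wiegele, L. Zheng. 2010. Exact algorithms for the quadratic linear ordering problem. *INFORMS J. Comput.* **22**(1) 168–177.

Cardinal, J., S. Fiorini, G. Joret, R. M. Jungers, J. I. Munro. 2010. An efficient algorithm for partial order production. *SIAM J. Comput.* **39** 2927–2940.

Charikar, M., K. Makarychev, Y. Makarychev. 2009. Integrality gaps for Sherali–Adams relaxations. *Proc. STOC 2009*, 283–292.

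Chvátal, V. 1980. Hard knapsack problems. *Oper. Res.* **28** 1402–1411.

Davis-Stober, C. P., J.-P. Doignon, S. Fiorini, F. Glineur, M. Regenwetter. 2018. Extended formulations for order polytopes through network flows. *J. Math. Psych.* **87** 1–10.

Dey, S. S., Y. Dubey, M. Molinaro. 2023. Lower bounds on the size of general branch-and-bound trees. *Math. Programming* **198** 539–559.

Frederickson, G. N., D. B. Johnson. 1982. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *J. Comput. System Sci.* **24** 197–208.

Gaar, E., D. Puges, A. Wiegele. 2023. Strong SDP based bounds on the cutwidth of a graph. arXiv:2301.03900.

Hungerländer, P., F. Rendl. 2013. Semidefinite relaxations of ordering problems. *Math. Programming* **140** 77–97.

Jünger, M., P. Mutzel. 1997. 2-layer straightline crossing minimization: Performance of exact and heuristic algorithms. *J. Graph Algorithms Appl.* **1**(1) 1–25.

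Kahn, J., J. H. Kim. 1995. Entropy and sorting. *J. Comput. System Sci.* **51** 390–399.

Kaligosi, K., K. Mehlhorn, J. I. Munro, P. Sanders. 2005. Towards optimal multiple selection. *Proc. ICALP 2005*, 103–114.

Krivine, J.-L. 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* **31** 16–30.

O'Donnell, R., T. Schramm. 2019. Sherali–Adams strikes back. *Proc. CCC 2019*.

Rogozin, B. A. 1961. An estimate for concentration functions. *Theory Probab. Appl.* **6** 94–97.

Rudelson, M., R. Vershynin. 2013. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Comm. Probab.* **18**(82) 1–9.

Stanley, R. P. 1986. Two poset polytopes. *Discrete Comput. Geom.* **1** 9–23.

Tanaka, F., S. F. Edwards. 1980. Analytic theory of the ground state properties of a spin glass. I. Ising spin glass. *J. Phys. F* **10** 2769–2778.
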